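# A Sharp Width Threshold for Sparse Dictionary Learning: Exponential Overparameterization and Dead Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders are widely used to separate the features that neural networks store in superposition, but training often leaves latents dead or polysemantic. Tang et al. (2025) attribute these failures to spurious minima of a piecewise biconvex loss. They leave open when gradient methods avoid such minima. We determine the worst-case width that gradient flow needs to train a TopK autoencoder from a transposed Gaussian initialization. In dimension $m$, with maximum feature interference $M$, the critical width is

$$\exp\Big((1+o(1))\,\frac{\tau^2}{1-\tau^2}\cdot\frac{M^2m}{2}\Big),$$

where $\tau$ is the cosine between a successfully trained encoder row and its feature. The formula holds for $n$ features when $\sqrt{(\log n)/m}\ll M\ll1$. Above this width, training reaches zero loss on every dictionary and gives each feature its own latents. Below it, on one explicit centered dictionary, training converges to a local minimum with exactly $2k$ live latents, where $k$ is the TopK budget. For constant interference, the necessary width is exponential in $m$. We also show that equally weighted features need only polynomial width, and that anchoring $k$ correct features can destroy this guarantee at every subexponential width.

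## 1 Introduction

Much of mechanistic interpretability rests on the view that a network represents more concepts than it has dimensions, using nearly orthogonal directions (Elhage et al., 2022). Sparse dictionary learning (SDL) tries to find these directions by training a wide autoencoder with a sparse hidden layer (Bricken et al., 2023). A common design keeps only the $k$ largest pre-activations (Makhzani & Frey, 2014; Gao et al., 2024).

These models often fail to use their width. Gao et al. (2024) report up to 90% dead latents when no mitigation is applied. Tang et al. (2025) study such failures through a per-feature approximation of the loss. They construct a feature-recovering solution with one latent per feature, exhibit spurious partial minima, and propose feature anchoring as a remedy.

The existence of good and bad minima does not say which ones training finds, and Tang et al. list convergence among their open questions. One might hope that a modest excess of latents is enough, since each extra latent gives every feature another chance of a favorable start.

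In this work, we show that no polynomial excess is enough, and we find the exponent of the width that is. The threshold comes from comparing two quantities. Among $N$ random latents, the best response to a feature has order $\sqrt{(\log N)/m}$. A latent that has already learned a different feature can have a response of order $M$. When the second is larger, trained latents take the TopK slots of features that have not yet been learned. Units that never win are a familiar problem in competitive learning (Rumelhart & Zipser, 1985). Our task is to locate the transition exactly, and to prove that the capture is permanent although the winning latents continue to train.

Our contributions are:

- We prove that above an explicit width, gradient flow separates every dictionary, whatever the feature weights.
- We prove a matching lower bound. Below that width, gradient flow can end at a local minimum with $2k$ live latents. This also holds for the exact loss with co-occurring features.
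- We show that equal weights reduce the sufficient width to a polynomial in the number of features.
- We show that exact anchors can prevent the recovery of every unanchored feature, on dictionaries that are recovered without them.

## 2 Preliminaries

We use the bias-free model of Tang et al. (2025), writing $m,N,p_d$ for their $n_p,n_q,M_d$. Our proofs use none of their theorems.

### 2.1 Dictionaries and the SDL Loss

**Definition 2.1 (Dictionary).** A dictionary consists of unit vectors $w_1,\dots,w_n\in\mathbb R^m$ and weights $p_d>0$. It has *interference at most $M$* if $\langle w_d,w_{d'}\rangle\le M$ for all $d\ne d'$.

**Definition 2.2 (TopK Loss).** Latent $i\in[N]$ has an encoder row $e_i\in\mathbb R^m$ and a decoder column $u_i\in\mathbb R^m$. The *active set* $S(x)$ consists of the latents whose pre-activation $\langle e_i,x\rangle$ is positive and among the $k$ largest. For a finite measure $\mu$ with compact support, set

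$$\hat x=\sum_{i\in S(x)}\langle e_i,x\rangle u_i,\qquad \mathcal L=\frac12\int\|x-\hat x\|^2\,d\mu(x).$$

A latent is *live* if it is active on a set of positive measure, and *dead* otherwise.

Our default is $\mu=\sum_dp_d\delta_{w_d}$, which gives the *approximate loss* of Tang et al. up to the factor $1/2$. Taking $\mu$ to be the input distribution gives the *exact loss*. By homogeneity, an input $cx$ with $c>0$ may be replaced by $x$ if its mass is multiplied by $c^2$.

### 2.2 Training

**Definition 2.3 (Gradient Flow).** Draw independent $g_i\sim\mathcal N(0,I/m)$ and start from $e_i=u_i=\kappa g_i$. The parameters then follow

$$\dot u_i=\int \mathbf 1_{i\in S(x)}\langle e_i,x\rangle(x-\hat x)\,d\mu,\qquad \dot e_i=\int \mathbf 1_{i\in S(x)}\langle u_i,x-\hat x\rangle\,x\,d\mu. \tag{1}$$

At ties, we allow any convex combination of the integrands for the admissible active sets.

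This differential inclusion has solutions (Filippov, 1988). They exist for all time, because the derivatives of $\sum_i\|u_i\|^2$ and $\sum_i\|e_i\|^2$ are at most $\frac12\int\|x\|^2d\mu$. Our results hold for every solution. Initializing the encoder as the transpose of the decoder is the practice recommended by Gao et al. (2024) for preventing dead latents.

### 2.3 Assumptions

**Assumption 2.1 (Scaling).** The budget $k\ge1$ and the scale $\kappa\in(0,1)$ are fixed, and $m\to\infty$. The other parameters satisfy

$$n\ge m,\qquad N\ge kn,\qquad \log N=o(m),\qquad 0<M\le\tfrac12,\qquad \log n=o(M^2m).$$

This assumption is in force except in Corollary 3.4, which allows larger $N$. Probabilities refer to the initialization.

The approximate loss always has global minimum zero here. To attain it, give feature $d$ its own $k$ latents with $e_i=w_d$ and $u_i=w_d/k$, and set the remaining latents to zero.

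Let $A\in(0.618,1)$ be the positive root of $A^2+\kappa^2A=1$, and define

$$\tau=\sqrt{\frac{A}{A+k\kappa^2}},\qquad \Lambda=\frac{\tau^2}{1-\tau^2}\cdot\frac{M^2m}{2}=\frac{AM^2m}{2k\kappa^2}. \tag{2}$$

## 3 Theoretical Results

Section 3.1 proves that training succeeds above width $e^\Lambda$. Section 3.2 constructs a dictionary on which it collapses below that width. Section 3.3 shows that unequal weights are necessary for this lower bound. Complete proofs are in Appendix D.

### 3.1 Recovery Above the Threshold

**Definition 3.1 (Separation).** The flow *separates* a dictionary *with accuracy $\delta$* if:

1. the active sets $I_d=S(w_d)$ have size $k$, are disjoint, and never change;
2. the parameters converge to a point of zero loss;
3. in the limit, for each $d$ and $i\in I_d$, the cosine of $e_i$ with $w_d$ is within $\delta$ of $\tau$, and that of $u_i$ is at least $\tau-\delta$.

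**Theorem 3.1 (Sufficient Width).** *Fix $\delta>0$ and let $\log N\ge(1+\delta)\Lambda$. For every dictionary with interference at most $M$ and arbitrary positive weights, with probability $1-o(1)$ the flow separates the dictionary with accuracy $o(1)$.*

Encoder cosine is the quantity that Tang et al. use to score recovery. As $\kappa$ ranges over $(0,1)$, the value $\tau$ covers all of $[0.62,1)$. Their cutoff $\tau=0.95$ corresponds to $\Lambda\approx4.6\,M^2m$.

### 3.2 Collapse Below the Threshold

**Example 3.2 (Two Dominant Features).** Let $n=2Jm+2$ for an integer $J\ge1$, and fix a unit vector $v$. Let $Y\subset v^\perp$ be a union of $J$ centered regular simplices, each with $m$ unit vertices. Choose them so that distinct $y,y'\in Y$ satisfy $|\langle y,y'\rangle|\le3\sqrt{(\log n)/m}$. Independent random rotations achieve this for large $m$, by a union bound. Set

$$w_y=Mv+\sqrt{1-M^2}\,y.$$

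The *dominant* features are $\pm v$, each of weight $1$. The *minor* features are $\pm w_y$, each of weight $P/|Y|$, where $P>0$ satisfies

$$PM\log^2m\to0.$$

For large $m$, this dictionary has interference $M$. Its weighted mean is zero.

We also allow minor features of the same sign to occur together. Let $\nu$ be a measure of mass $P$ on convex combinations $\sum_yc_yw_y$. Suppose the coefficients $c_y$ are exchangeable and are not almost surely all equal. Let $\mu$ be the sum of $\delta_v+\nu$ and its reflection through the origin. The approximate loss is the case in which exactly one $c_y$ is nonzero. Other choices give exact losses with any number of co-occurring minor features.

**Theorem 3.3 (Necessary Width).** *Fix $\delta\in(0,1)$ and let $\log N\le(1-\delta)\Lambda$. For each measure $\mu$ in Example 3.2, the following hold with probability $1-o(1)$.*

1. *After a time $T=O(\log m)$, the same $k$ latents are active on $v$ and all $w_y$, and another $k$ are active on their negatives. The other $N-2k$ latents are dead forever.*
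2. *The flow converges to a local minimum of $\mathcal L$.*
3. *In the limit, every encoder row and decoder column has absolute cosine at most $M+o(1)$ with every minor feature.*
4. *For the approximate loss, the limiting value is $P(1-M^2)\frac{m-k}{m-1}$. The zero map has loss $1+P$, and the global minimum is $0$.*

When $M\to0$, Theorems 3.1 and 3.3 determine the worst-case threshold as $\log N=(1+o(1))\Lambda$. Formula (2) shows that tuning $\kappa$ lowers this threshold only by lowering the final cosine.

The failure can be almost total. Take $J=1$, $M=\log^{-4}m$ and $P=\log m$. The dominant features then carry a vanishing share of the variance. The trained model explains a vanishing share too, at all widths up to $\exp(cm/\log^8m)$ for some $c>0$.

**Corollary 3.4 (Exponential Width).** *Fix $M\in(0,1/2]$ and take $J=1$ and $P=\log^{-3}m$. There is $c=c(k,\kappa,M)>0$ such that, whenever $kn\le N\le e^{cm}$, with probability $1-o(1)$ the flow converges to a spurious local minimum of the approximate loss with $2k$ live latents.*

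Subtracting the data mean has no effect on this example. Redrawing dead latents from the initial distribution after time $T$ has none either, with probability $1-o(1)$, if the total number of draws stays below $e^{(1-\delta)\Lambda}$. This is because the proof that they remain dead uses only a union bound on their pre-activations.

### 3.3 Equal Weights Need Only Polynomial Width

Capture requires some features to be learned before others. With equal weights, all features are learned at nearly the same time.

**Theorem 3.5 (Equal Weights).** *For each $\delta>0$ there is $C_0=C_0(k,\kappa,\delta)$ with the following property. If $N\ge n^{C_0}$, then for every equally weighted dictionary with interference at most $1/2$, with probability $1-o(1)$ the flow separates the dictionary with accuracy $\delta$.*

## 4 Feature Anchoring

Given $K$ known features, Tang et al. (2025) train on

$$\mathcal L+\lambda\sum_{j=1}^K\big(\|e_j-w_j\|^2+\|u_j-w_j\|^2\big). \tag{3}$$

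A strong penalty makes the anchored latents learn first. This permits capture even when the weights are equal.

**Theorem 4.1 (Correct Anchors Can Prevent Recovery).** *Fix $\gamma\in(0,1/2]$. Consider any dictionary with weights $1/n$ and all pairwise inner products in $[\gamma,1/2]$. There is $\lambda_0(k,\kappa,\gamma)$ such that, for all $\lambda\ge\lambda_0$ and $K\ge k$, the flow for (3) has the following properties with probability $1-o(1)$. After a bounded time, every unanchored latent is dead forever. From then on, no encoder row or decoder column has absolute cosine above $0.51$ with any unanchored feature.*

One such dictionary, for $\gamma=1/4$, is $\{\sqrt{1/3}\,v+\sqrt{2/3}\,y:y\in Y\}$. By Theorem 3.5, unanchored training separates all these dictionaries at polynomial width. For Top-1, a single correct anchor prevents recovery of the other $n-1$ features at every subexponential width.

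## 5 Conclusion

A TopK autoencoder of width $kn$ can reconstruct all $n$ features exactly. In the worst case, gradient flow needs width $e^{(1+o(1))\Lambda}$ to find such a solution. The existence result of Tang et al. therefore cannot be strengthened to a convergence guarantee for this training procedure at any polynomial width. Such a guarantee needs an assumption on the weights or the geometry, or a change to the training rule.

## A Related Works

### A.1 Dead Latents

The closest quantitative theory is that of Simon et al. (2026). They derive death rates caused by a large activation mean, which shifts the pre-activations of randomly initialized latents. Our data have mean zero, and the collapse develops during training.

Chaudhry et al. (2026) relate dead latents to instability of the $\ell_1$ coding map. They observe over 95% dead TopK latents on a dictionary whose features share a component and have coherence $0.9$. Our examples also use a shared component, and we prove collapse even as the interference tends to zero. We know of no earlier matching width bounds for the full training trajectory of a TopK autoencoder.

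### A.2 Training Dynamics

Chen et al. (2025) prove feature recovery for an algorithm that adapts biases to control firing rates. Our lower bound supports the need for some such intervention. Jin et al. (2016) prove that randomly initialized EM can fail on Gaussian mixtures when it uses the correct number of components.

Our proofs draw on the theory of linear autoencoders (Baldi & Hornik, 1989), on decoupled modes and conservation laws in linear networks (Saxe et al., 2014; Du et al., 2018), and on the Łojasiewicz path-length argument. The additional requirement here is stability for all time, uniformly as the covariance becomes singular (Lemma D.3).

## B Limitations

- **Training rule.** We treat gradient flow with fixed $k$ and $\kappa<1$. We do not cover Adam, biases, decoder normalization, auxiliary losses or data-dependent resampling.
- **Worst-case data.** Example 3.2 has a weight ratio of order $n/P$. Its minor features are isotropic in $v^\perp$, and its dominant features occur alone.
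- **Upper bounds.** Theorems 3.1 and 3.5 concern the approximate loss only.
- **Finite sizes.** The results are asymptotic, and we report no experiments. Theorem 4.1 needs a strong penalty and overlaps well above the initial pre-activations. It does not contradict the gains measured by Tang et al.

## C Future Works

- **Bounded weight ratios.** The threshold is open when all weights lie within a constant factor of each other.
- **Random dictionaries.** These have $M^2m\asymp\log n$, just outside Assumption 2.1. Formula (2) suggests a polynomial threshold whose exponent depends on $\kappa$.

## D Proofs of the Theorems

Write

$$\rho=\sqrt{2(\log N)/m},\qquad \theta=\sqrt{(\log n)/m},\qquad q=\mathbf 1/\sqrt k\in\mathbb R^k.$$

Then $m^{-1/2}\le\theta\le\rho=o(1)$ and $\theta=o(M)$. By (2),

$$\kappa\rho=\sqrt{(\log N)/\Lambda}\;M\sqrt{A/k}. \tag{4}$$

Unmarked norms are Euclidean or Frobenius. Constants $C,c>0$ depend only on $k$ and $\kappa$.

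A *block* is a set of $k$ latents, with decoder $D\in\mathbb R^{m\times k}$ and encoder $E\in\mathbb R^{k\times m}$. Given a unit vector $v$, put

$$a=Ev,\qquad b=D^\top v,\qquad r=v-Da,\qquad \Pi=I-vv^\top.$$

A *plateau point* is a block of the form

$$E=\sqrt A\,qv^\top+\kappa V^\top,\qquad D=A^{-1/2}vq^\top+\kappa V(I-qq^\top), \tag{5}$$

where $V$ has $k$ orthonormal columns in $v^\perp$. At such a point $r=0$. Each encoder row has cosine $\tau$ with $v$, and each decoder column has cosine $(1+(k-1)\kappa^2A)^{-1/2}\ge\tau$.

### D.1 The Initialization

Let $I_d$ index the $k$ largest values of $\langle g_i,w_d\rangle$. Almost surely there are no ties.

**Lemma D.1.** *If $n\ge m$ and $kn\le N\le e^m$, the following hold with probability $1-o(1)$.*

- (a) *$|\langle g_i,g_j\rangle-\mathbf 1_{i=j}|\le C\rho$ for all $i,j$.*
- (b) *$|\langle g_i,w_d\rangle|\le\rho+3\theta$ for all $i,d$, and $\langle g_i,w_d\rangle\ge\rho-3\theta$ for $i\in I_d$.*
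- (c) *$|\langle g_i,w_{d'}-\langle w_{d'},w_d\rangle w_d\rangle|\le3\theta$ for all $d,d'$ and $i\in I_d$.*
- (d) *For any two prescribed features, $\langle g_i,w_d\rangle=\rho\,(1+O((\log N)^{-1/4}))$ for $i\in I_d$.*

*Proof.* Part (a) follows from Bernstein's inequality and a union bound. The upper bound in (b) follows from the Gaussian tail bound.

For the lower bound, take $k$ disjoint groups of $\lfloor N/k\rfloor$ latents. The maximum of $\langle g_i,w_d\rangle$ over a group, or over all latents, has mean $\rho+o(m^{-1/2})$. By Gaussian concentration, it deviates from its mean by more than $s$ with probability at most $2e^{-ms^2/2}$. Taking $s=2\theta$ and a union bound gives (b). Taking $s=m^{-1/2}(\log N)^{1/4}$ gives (d).

The components of the $g_i$ orthogonal to $w_d$ are independent of $I_d$. Hence (c) fails with probability at most $2kn^2e^{-9m\theta^2/2}=o(1)$. ∎

All remaining arguments are deterministic on this event.

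### D.2 One Block Learning One Feature

We compare a block with the scalar system

$$\dot\alpha=\beta-(\kappa^2+\alpha^2)\alpha,\qquad \dot\beta=\alpha-\alpha^2\beta,\qquad \alpha(0)=\beta(0)=\kappa\rho\sqrt k.$$

Set $\psi=A\alpha+\beta$, $\chi=\alpha-A\beta$ and $\xi=\kappa^2+\alpha^2-\beta^2$. Using $A+\kappa^2=1/A$, differentiation gives

$$\dot\psi=(A-\alpha^2)\psi,\qquad \dot\chi=-(A^{-1}+\alpha^2)\chi,\qquad \dot\xi=-2\alpha^2\xi. \tag{6}$$

All three quantities stay positive, and $\chi/\psi$ decreases from $(1-A)/(1+A)$. Solving for $\alpha$ and $\beta$ shows that $\alpha\asymp\beta\asymp\psi$ and $\beta\ge\alpha$.

If $\alpha$ reached $\sqrt A$, then $\xi>0$ would force $\dot\alpha<0$. Thus $\alpha<\sqrt A$ at all times, and $\psi$ is increasing and bounded.

**Lemma D.2.** *Let $G\in\mathbb R^{m\times k}$ satisfy $G^\top v=\rho(\mathbf 1+o(1))$ and $G^\top G=I+O(\rho)$. Let $\eta\ge0$ satisfy $\eta\log^2m\to0$. Suppose a block starts at $D=E^\top=\kappa G$ and obeys*

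$$\dot D=ra^\top+O(\eta\psi),\qquad \dot E=D^\top rv^\top+O(\eta\psi) \tag{7}$$

*on $[0,t_*]$. There is $T=O(\log m)$, with $T\to\infty$ and determined by $\rho$ and the error rates above, such that uniformly for $t\le\min(t_*,T)$:*

1. *$a=\alpha q+o(\psi)$, $b=\beta q+o(\psi)$ and $D^\top D=\kappa^2I+aa^\top+o(1)$;*
2. *$a_i(t)-a_i(0)\ge c\min(t,1)\,\psi(t)$ for every $i$.*

*If $t_*\ge T$, then at time $T$ the block is within $o(1)$ of a plateau point.*

*Proof.* **Step 1: Choose the time.** Let $\delta_0\to0$ bound the relative error in $G^\top v$, as well as $\rho\log(1/\rho)$ and $\eta\log^2m$. Put $\omega=\log\log(1/\delta_0)$, and define $T$ by $\int_0^T\alpha^2=\omega$. Then $T\ge\omega$, and (6) gives

$$AT=\omega+\log\frac{\psi(T)}{\psi(0)}=O(\log(1/\rho)).$$

Both $\chi(T)$ and $\xi(T)$ are $o(1)$. Therefore $\alpha(T)=\sqrt A+o(1)$ and $\beta(T)=A^{-1/2}+o(1)$.

**Step 2: Compare with the scalar system.** Let $z=(a-\alpha q,\,b-\beta q)$. We work while $\|z\|\le\psi$ and $\|D\|\le3\sqrt k$.

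The main terms of (7) conserve $D^\top D-aa^\top$. Hence

$$D^\top D=\kappa^2I+aa^\top+O(\rho+\eta T).$$

Up to errors $O((\rho+\eta T)\psi)$, it follows that

$$\dot a=b-(\kappa^2+\|a\|^2)a,\qquad \dot b=a-\langle a,b\rangle a.$$

The pair $(\alpha q,\beta q)$ solves these equations exactly. Their linear part is symmetric with largest eigenvalue $A$. Their cubic part has Lipschitz constant $O(\alpha^2)$ in the region considered. Combining this with (6) gives

$$\frac{d}{dt}\frac{\|z\|}{\psi}\le C\alpha^2\frac{\|z\|}{\psi}+C(\rho+\eta T).$$

Since $(\rho+\eta T)T=O(\delta_0)$, Grönwall's inequality gives $\|z\|/\psi\le\delta_1:=C\delta_0e^{C\omega}$. Our choice of $\omega$ ensures $\delta_1\omega\to0$. Both working bounds therefore remain strict, which proves claim 1.

**Step 3: The pre-activations gain.** On any fixed interval $[0,t_0]$ we have $\psi\asymp\rho$, and

$$\dot a=\dot\alpha q+o(\psi),\qquad \dot\alpha\ge(1-\kappa^2-\alpha^2)\alpha.$$

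Since $\kappa<1$, claim 2 holds on this interval.

For $t\ge t_0$, we have $a_i(t)\asymp\psi(t)\ge(e^{At_0}-o(1))\psi(0)$. A sufficiently large constant $t_0$ makes $a_i(t)\ge2a_i(0)$. This proves claim 2 for the remaining times.

**Step 4: Identify the endpoint.** The matrix $E\Pi$ moves by $O(\eta T)$. Also,

$$\Pi\dot D=-\alpha^2\,\Pi D\,qq^\top+O(\delta_1\alpha^2+\eta).$$

Integrating gives

$$\Pi D(T)=\kappa\Pi G\,e^{-\omega qq^\top}+O(\delta_1\omega+\eta T)=\kappa\Pi G(I-qq^\top)+o(1).$$

The Gram matrix of $\Pi G$ is $I+o(1)$, so $\Pi G$ is within $o(1)$ of a matrix $V$ as in (5). Steps 1 and 2 identify the components along $v$. ∎

### D.3 Stability After Capture

Once its inputs are fixed, a block trains as a linear autoencoder. We must show that this further training never releases a minor feature.

**Lemma D.3.** *Let $\Sigma=vv^\top+\epsilon\Pi$ with $0<\epsilon=o(1)$. Run gradient flow on*

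$$F(D,E)=\tfrac12\|(I-DE)\Sigma^{1/2}\|^2$$

*from within $o(1)$ of a plateau point. It converges to a global minimum, of value $\epsilon(m-k)/2$. Uniformly for all $t\ge0$ and $y\perp v$,*

$$a_i(t)\ge\sqrt{A/k}-o(1),\qquad \sigma_{\min}(D(t))\ge\kappa/2,$$

$$\|E(t)y\|+\|D(t)^\top y\|\le C\big(\|E(0)y\|+\|D(0)^\top y\|\big).$$

*Proof.* With $R=I-DE$, the flow is $\dot D=R\Sigma E^\top$ and $\dot E=D^\top R\Sigma$. Define

$$\mathcal G=\{\|D\|,\|E\|\le3\sqrt k,\ \ \sigma_{\min}(D)\ge\kappa/2,\ \ \|a\|\ge1/2\}.$$

**Step 1: A reference trajectory.** First start exactly at (5). The flow commutes with orthogonal changes of basis in $\mathbb R^k$, so choose a basis whose first vector is $q$. Let $v_1,\dots,v_k$ be the columns of $V$ in this basis.

Latent $1$ lies in $\operatorname{span}(v,v_1)$, and latent $j\ge2$ lies in $\operatorname{span}(v_j)$. These spaces are orthogonal and $\Sigma$-invariant, so the latents evolve independently.

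For $j\ge2$, we have $e_j=u_j=sv_j$ with $\dot s=\epsilon s(1-s^2)$. Thus $s\in[\kappa,1]$.

Write $e_1=xv+fv_1$, where $x$ and $f$ are scalars. This latent conserves $\|u_1\|^2-x^2-f^2$, whose initial value is $1/A-A-\kappa^2=0$. Its loss does not increase, so

$$\|v-xu_1\|^2+\epsilon\|v_1-fu_1\|^2\le\epsilon(1+\kappa^2/A)=\epsilon A^{-2}.$$

The first term gives $xu_1=v+O(\sqrt\epsilon)$, and in particular $x$ stays positive. Substituting in the second term gives $1+(f/x)^2\le A^{-2}+o(1)$. Moreover,

$$1+o(1)=\|xu_1\|^2=x^4\big(1+(f/x)^2\big).$$

Hence $A-o(1)\le x^2\le1+o(1)$ for all time. In the original basis, $a=xq$. The reference trajectory therefore stays inside $\mathcal G$, at distance at least $c$ from its boundary.

**Step 2: Bound the remaining path length.** Consider either the reference or the actual trajectory while it stays in $\mathcal G$. We have

$$\dot r=-(\|a\|^2I+DD^\top)r+O(\epsilon),\qquad\text{so}\qquad \|r(t)\|\le e^{-t/4}+C\epsilon. \tag{8}$$

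Let $B=E-D^+$, where $D^+$ is the pseudoinverse. The decomposition $R=(I-DD^+)-DB$ is orthogonal. Thus

$$\ell:=F-\frac{\epsilon(m-k)}2=\frac{1-\epsilon}2\|r\|^2+\frac\epsilon2\|DB\|^2.$$

Also $F\ge\epsilon(m-k)/2$ everywhere, because $DE$ has rank at most $k$.

The identity $\dot E=-D^\top DB\Sigma$ gives $\|\dot E\|\ge c\epsilon\|B\|$. For the decoder,

$$\dot D=(1-\epsilon)ra^\top+\epsilon RE^\top,\qquad RE^\top=(I-DD^+)B^\top-DBE^\top=O(\|B\|).$$

Together these yield

$$\|\nabla F\|\ge c\big(\|r\|+\epsilon\|B\|\big)\ge c\sqrt{\epsilon\ell}. \tag{9}$$

Consequently $\dot\ell\le-c\epsilon\ell$ and $-\frac d{dt}\sqrt\ell\ge c\sqrt\epsilon\,\|\nabla F\|$. By (8), $\ell(1/\epsilon)=O(\epsilon)$. For every $s\ge1$, the path length after time $s/\epsilon$ is therefore at most $Ce^{-cs}$.

**Step 3: Compare the trajectories.** Mark the reference trajectory by primes. Let $\Delta^2=\|D-D'\|^2+\|E-E'\|^2$. Expanding the flow equations gives

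$$\frac12\frac{d}{dt}\Delta^2=-\|(DE-D'E')\Sigma^{1/2}\|^2+\big\langle(R+R')\Sigma,\,(D-D')(E-E')\big\rangle.$$

By (8), $\|(R+R')\Sigma\|_{\rm op}\le2e^{-t/4}+C\epsilon$. Thus $\Delta(t)\le Ce^{Cs}\Delta(0)$ for $t\le s/\epsilon$. Combining this with Step 2, until the first exit from $\mathcal G$ we have

$$\Delta(t)\le Ce^{Cs}\Delta(0)+Ce^{-cs}.$$

Let $s\to\infty$ slowly enough that the right side is $o(1)$. Step 1 then rules out an exit, and gives the claimed bounds on $a_i$ and $\sigma_{\min}(D)$. The path has finite length and $\ell\to0$, so the flow converges to a global minimum.

**Step 4: Control each orthogonal direction.** Fix $y\perp v$, and now write $f=Ey$ and $h=D^\top y$. Then

$$\dot f=\epsilon(h-D^\top Df),\qquad \dot h=\epsilon f-E\Sigma E^\top h.$$

Since $\Sigma\succeq\epsilon I$,

$$\frac12\frac d{dt}\big(\|f\|^2+\|h\|^2\big)\le\epsilon\big(2\langle f,h\rangle-\|Df\|^2-\|E^\top h\|^2\big)\le2\epsilon\,h^\top(I-ED)f.$$

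Here $I-ED=-BD$, so the right side is at most $C\epsilon\|B\|(\|f\|^2+\|h\|^2)$.

Finally, $\int_0^\infty\epsilon\|B\|\,dt\le C$. Before time $1/\epsilon$ this follows because $B$ is bounded. Afterwards it follows from (9) and the path-length bound. Grönwall's inequality completes the proof. ∎

### D.4 Proof of Theorem 3.1

**Step 1: The blocks are disjoint.** By (4), $M=O(\rho)$, so $\theta=o(\rho)$. For $i\in I_d$ and $d'\ne d$, Lemma D.1 gives

$$\langle g_i,w_{d'}\rangle\le M\rho+O(\theta)<\rho-3\theta.$$

Hence $i\notin I_{d'}$.

**Step 2: Train each block separately.** While the active sets are unchanged, block $I_d$ obeys (7) with $v=w_d$ and $\eta=0$, in the time variable $p_dt$. All other latents are stationary.

Lemma D.2 applies uniformly in $d$ and brings each block within $o(1)$ of a plateau point. After that time, $\dot r=-(\|a\|^2I+DD^\top)r$ and the block moves at speed $O(\|r\|)$. While $\|a\|\ge1/2$, the residual decays at rate at least $1/4$ from a value $o(1)$. The block thus moves only $o(1)$ further, and converges with $r=0$.

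At all times, each $i\in I_d$ therefore satisfies

$$(1-o(1))\kappa\rho\le a_i(0)\le a_i(t)\le\sqrt{A/k}+o(1). \tag{10}$$

**Step 3: No active set changes.** By (10), a stationary latent never catches a member of $I_d$ on $w_d$. A row $e_i$ with $i\in I_d$ moves only along $w_d$. Lemma D.1(c) thus gives

$$\langle e_i(t),w_{d'}\rangle\le Ma_i(t)+O(\theta)\qquad(d'\ne d). \tag{11}$$

By (4) and (10), the right side is at most $(1+o(1))\kappa\rho/\sqrt{1+\delta}$. This is below the pre-activation of every member of $I_{d'}$.

The active sets remain strictly determined at all times and in the limit. The limiting cosines follow from (5). ∎

### D.5 Proof of Theorem 3.3

Put $\eta=PM$, and let $I_\pm$ be the initial active sets of $\pm v$. They are disjoint. By (4),

$$\kappa\rho\le\sqrt{1-\delta}\;M\sqrt{A/k}. \tag{12}$$

**Step 1: The covariance of the minor inputs.** The simplices satisfy $\sum_yy=0$ and $\sum_yyy^\top=\frac{|Y|}{m-1}\Pi$. Exchangeability then gives

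$$\int xx^\top d\nu=PM^2vv^\top+\epsilon_0\Pi,\qquad \epsilon_0=\frac{(1-M^2)|Y|}{2(m-1)}\int(c_y-c_{y'})^2d\nu,$$

for any distinct $y,y'$. Thus $\epsilon_0>0$. Taking traces shows that $\epsilon_0\le P/(m-1)\le PM^2$. By Cauchy–Schwarz, every bounded scalar function $f$ satisfies

$$\Big\|\int f(x)\,x\,d\nu\Big\|\le\eta\sup|f|. \tag{13}$$

**Step 2: Minor inputs move the latents very little.** Let $Z(t)$ be the maximum of $|\langle e_i,w_y\rangle|$ and $|\langle u_i,w_y\rangle|$ over all $i$ and $y$. Let $T$ be the time in Lemma D.2, and let $C_1$ be a large constant. Consider the maximal initial part of $[0,T]$ on which:

- (i) the sets $I_\pm$ are the active sets of $\pm v$, with strict inequalities;
- (ii) $\|u_i\|<3$ for all $i$;
- (iii) $Z<C_1(\rho+M\psi)$.

These hold initially by Lemma D.1. Condition (iii) implies both $Z=O(M)$ and $Z=O(\psi)$.

For a minor input $x$ and any admissible active set,

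$$|\langle e_i,x\rangle|\le Z,\qquad \|\hat x\|\le3kZ,\qquad |\langle u_i,x-\hat x\rangle|\le(1+9k)Z.$$

By (13), the total contribution of minor inputs to either derivative in (1) is

$$O(\eta Z+PZ^2)=O\big(\eta(\rho+M\psi)\big)=O(\eta\psi). \tag{14}$$

This holds however their active sets switch. Since $\psi$ increases and $\eta T\to0$, the integral of this contribution up to time $t$ is $o(\rho+M\psi(t))$.

**Step 3: Conditions (i)–(iii) persist until $T$.** By (14) and Lemma D.1(a,d), Lemma D.2 applies to $I_+$ with $v$ and to $I_-$ with $-v$. Every other latent moves by $o(\rho+M\psi)$. Together with claim 1 of Lemma D.2, this gives $\|u_i\|^2\le2+o(1)$ for all $i$, so (ii) remains strict.

Consider either block and any $y\in Y$. The dominant input contributes nothing to $\frac d{dt}Ey$. It contributes $-aa^\top D^\top y$ to $\frac d{dt}D^\top y$, which cannot increase the norm. Lemma D.1(c) and (14) give

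$$\|Ey\|+\|D^\top y\|=O(\theta)+o(\rho+M\psi). \tag{15}$$

Also $\|a\|+\|b\|=O(\psi)$. Using Lemma D.1(b) for the other latents, we get $Z\le C(\rho+M\psi)$ for large $m$, with $C$ independent of $C_1$. Choosing $C_1>C$ keeps (iii) strict.

On input $v$, each member of $I_+$ has gained at least $c\min(t,1)\psi(t)$. A latent outside both blocks has gained at most $O(\eta t\psi(t))$, which is smaller. Members of $I_-$ have negative pre-activation. The same argument applies to $-v$, so (i) remains strict.

**Step 4: The minor features have been captured.** At time $T$, both blocks are within $o(1)$ of plateau points, and the right side of (15) is $o(M)$. Hence

$$\langle e_i,\pm w_y\rangle\ge(1-o(1))\,M\sqrt{A/k}\qquad(i\in I_\pm,\ y\in Y). \tag{16}$$

Each block has negative pre-activations on the features of the opposite sign. By Lemma D.1(b) and (12), every other latent has pre-activation at most

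$$\kappa\rho+o(M)\le\big(\sqrt{1-\delta}+o(1)\big)M\sqrt{A/k} \tag{17}$$

on every feature. So $I_+$ is the active set of $v$ and of all $w_y$, and $I_-$ is the active set of their negatives. Pre-activations are linear in the input, so the same holds for convex combinations of features of one sign.

**Step 5: The capture is permanent.** While these active sets persist, all other latents are stationary. Each block trains as a linear autoencoder with covariance $(1+PM^2)vv^\top+\epsilon_0\Pi$.

After rescaling time, Lemma D.3 applies with $\epsilon=\epsilon_0/(1+PM^2)=o(1)$. It keeps $a_i\ge\sqrt{A/k}-o(1)$ and $\|Ey\|+\|D^\top y\|=o(M)$ for all time. Thus (16) and (17) hold forever and in the limit, with a gap between them. This proves claim 1 and convergence.

**Step 6: The limit.** The gap makes the active sets constant in a neighborhood of the limit. There, $\mathcal L$ is the sum of two linear autoencoder losses, each at its global minimum. This proves claim 2.

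A live row or column $z$ has $\|z\|\ge c$ and $|\langle z,w_y\rangle|\le M\|z\|+o(M)$. A dead one has norm $\kappa+o(1)$ and inner product $o(1)$ with every feature. This proves claim 3.

The limiting loss is $\epsilon_0(m-k)$. For the approximate loss, $\epsilon_0=P(1-M^2)/(m-1)$, which proves claim 4. ∎

### D.6 Proof of Corollary 3.4

We claim that, for some integer $j$, the conclusion holds whenever $m\ge j$, $kn\le N\le e^{m/j}$, and the initialization satisfies Lemma D.1.

Otherwise, choose a counterexample for each $j$. Along this sequence, $\log N=o(m)=o(\Lambda)$. The deterministic argument of Section D.5 then applies and gives a contradiction. Take $c=1/j$ and apply Lemma D.1. ∎

### D.7 Proof of Theorem 3.5

**Step 1: Superpolynomial width.** First suppose $\log n=o(\log N)$, so that $\theta=o(\rho)$. Steps 1 and 2 of Section D.4 apply with $M=1/2$.

All blocks now use the same time variable, and we rescale it so that $p_d=1$. Uniformly over all blocks and times,

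$$a_i(t)=(1+o(1))\,\bar a(t),\qquad \bar a(t)=\alpha(\min(t,T))/\sqrt k\ge c\rho.$$

By (11), the pre-activation of a latent on another block's feature is at most $(1/2+o(1))\bar a(t)$. Stationary latents are excluded by (10). No active set changes, and the flow separates the dictionary with accuracy $o(1)$.

**Step 2: A fixed exponent suffices.** We claim that, for some integer $j$, separation with accuracy $\delta$ holds whenever $m\ge j$, $\rho\le1/j$, $N\ge n^j$, and the initialization satisfies Lemma D.1. Otherwise, a sequence of counterexamples with $j\to\infty$ would contradict Step 1. Take $C_0=j$ and apply Lemma D.1. ∎

### D.8 Proof of Theorem 4.1

**Step 1: The anchors arrive first.** By Lemma D.1(a), all initial norms are $\kappa+o(1)<1$. While all norms are at most $2$, each derivative in (1) has norm at most $b_0=2(1+4k)$. An anchored row or column therefore lies within $b_0/(2\lambda)$ of

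$$e^{-2\lambda t}\kappa g_j+(1-e^{-2\lambda t})w_j.$$

Put $\zeta=\gamma/100$ and $t_1=\log(4/\zeta)/(2\lambda)$. Choose $\lambda_0$ so that $b_0/(2\lambda)\le\zeta/2$ and $b_0t_1\le\kappa\zeta$ for all $\lambda\ge\lambda_0$.

Anchored vectors then always have norm below $2$, and are within $\zeta$ of their anchors for $t\ge t_1$. Each unanchored vector moves by at most $\kappa\zeta$ before time $t_1$.

**Step 2: The other latents stay dead.** At time $t_1$, on every feature, all anchored latents have pre-activation at least $\gamma-\zeta$. By Lemma D.1(b), all unanchored latents have pre-activation at most $\zeta+o(1)$.

Since $K\ge k$, no unanchored latent is active. These latents stop moving, so the norm bounds and both pre-activation bounds persist forever.

With an unanchored feature, an anchored vector has absolute cosine at most $(1/2+\zeta)/(1-\zeta)<0.51$. An unanchored vector has absolute cosine at most $\zeta/(1-\zeta)+o(1)$. ∎
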